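\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sD}{\mathsf D}

\title{Finite Markov Abstractions of Smooth Stochastic Systems:\\ A Third-Order Construction and an Order Barrier in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstraction-based verification replaces a stochastic system on $[0,1]^d$ by a Markov model with $N$ states. The usual Lipschitz analysis gives an error $O(N^{-1/d})$. This paper studies how much smaller the error can be when the transition density is smooth and the abstract transition probabilities must remain nonnegative. We allow randomized abstraction maps and measure the one-step total variation error, averaged over the current state. For bounded transition and initial densities, this error controls all bounded-horizon specifications under all policies.

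If the density has three bounded derivatives in the current state, an explicit grid abstraction has error $O(N^{-3/d})$, and this rate is optimal for the class. No lower bound on the density is needed. The number of states required for a given precision thus drops to the cube root of the usual one. We then show that further smoothness gains little. For infinitely differentiable densities and $d\ge5$, the supremum of the orders $s$ for which an error $O(N^{-s/d})$ is always attainable lies between $3+\frac{2}{d-1}$ and $3+\frac{9}{d-3}$. The obstruction is present in every density that vanishes quadratically along a suitably curved hypersurface. Finally, given also two bounded derivatives in the next state, we construct the third-order abstraction from uniformly sampled transitions with a finite-sample guarantee.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Formal verification and policy synthesis for continuous-state stochastic systems usually proceed through a finite Markov decision process (MDP) or interval MDP \cite{AKLP10,SA13,survey}. The size of this model is the main limitation of the approach. A partition of diameter $\delta$ gives an error $O(T\delta)$ over $T$ steps, with a constant proportional to the Lipschitz constant of the transition density. Precision $\epsilon$ in dimension $d$ then calls for about $(T/\epsilon)^d$ states.

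Zhang and Soudjani \cite{ZS26} carry this method over to unknown systems. They estimate the Lipschitz constant from data in order to decide how large the abstraction has to be. Their analysis assumes that the density has bounded third derivatives, yet the size of the abstraction is determined by the first derivative alone. This raises the question of how small a Markov abstraction of a smooth system can be.

The difficulty is nonnegativity. Polynomial interpolation of the density converges at high order, but it produces signed weights, and a model with signed weights is not a Markov model. When the noise distribution is unknown, one cannot assume that the density stays away from zero.

In this paper, we show that the attainable order is three, up to a correction of size $1/d$. We consider abstractions that are built once and serve all specifications, and we allow the map from concrete to abstract states to be randomized. The error is the one-step total variation distance averaged over the current state, and \emph{order $s$} means error $O(N^{-s/d})$ with $N$ states. Our contributions are as follows.
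\begin{itemize}
\item[(i)] With three bounded derivatives in the current state, an explicit abstraction on a uniform grid has order three (Theorem~\ref{thm:third}). This is optimal for that class in every dimension (Theorem~\ref{thm:optimal}). For bounded transition and initial densities, $O((T/\epsilon)^{d/3})$ states per action suffice for verification and synthesis, where synthesized policies may read the continuous state (Corollary~\ref{cor:size}).
\item[(ii)] Let $d\ge2$ and $\kappa_d=\max\{d-3,\frac{d-1}{2}\}$. If the density has a curved zero (Definition~\ref{def:curved}), no abstraction has order above $3d/\kappa_d$ (Theorem~\ref{thm:barrier}). This covers certain analytic densities that a signed finite model represents exactly.
\item[(iii)] For $d\ge2$, every infinitely differentiable density admits every order below $3+\frac2{d-1}$ (Theorem~\ref{thm:beyond}). Hence the best order guaranteed by infinite smoothness is $3+\Theta(1/d)$. We do not determine the constant in this correction.
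\item[(iv)] With two bounded derivatives in the next state as well, the abstraction in (i) can be built from $n$ uniformly sampled transitions per action with error $O(n^{-6/(12+5d)})$ at any fixed confidence (Theorem~\ref{thm:data}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:prelim} defines the abstractions and states the problem. Section~\ref{sec:main} proves the third-order bound, its optimality and the barrier. Section~\ref{sec:data} derives closeness guarantees and the data-driven construction, and Section~\ref{sec:concl} concludes. The proof of (iii) is in the appendix.

\medskip
\noindent\textbf{Related Work.}
First-order bounds for partition-based abstractions appear in \cite{AKLP10,SA13}, and Chow and Tsitsiklis \cite{CT89} give complexity lower bounds for dynamic programming with Lipschitz data. Tkachev and Abate \cite{TA13} use total variation to obtain guarantees that do not depend on the formula. Recent work asks which uncertain MDP abstractions converge as the partition is refined \cite{GL26a,GL26b}, or exploits factored dynamics \cite{NMSA26}. See \cite{survey} for a survey of the data-driven setting.

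The closest earlier work on high order is that of Soudjani and Abate \cite{SA12}. They use piecewise polynomial interpolation, and the resulting finite recursion need not have nonnegative weights. Second order is the classical limit for positive linear approximation \cite{Kor60} and for uniform approximation by splines with nonnegative coefficients \cite{dBD74}. We gain one order because negative coefficients are rare, and total variation takes their rarity into account. Randomized abstraction maps are known as soft state aggregation \cite{SJJ94}, and passing to a smaller chain by swapping the factors is the stochastic factorization trick \cite{BPP16}. Quadrature chains \cite{TH91} are accurate for smooth test functions. Our lower bounds do not concern models tailored to such functions or to one specification.

The smallest abstraction size is an approximate nonnegative rank. The kernel $(x-y)^2$ has logarithmic approximate nonnegative rank by a folding argument \cite{BTN01,Hru12}, and products extend this to univariate polynomials \cite{BFMP15}. We use both ideas in the appendix. Fawzi \cite{Faw18} bounds the nonnegative rank of a shifted squared inner product at fixed accuracy and growing dimension, whereas we fix the dimension and let the error tend to zero. Fourier bounds on product sets were applied to point--halfspace matrices in \cite{HHL20}, and splitting incidence counts into high and low frequencies is a method of \cite{GSW19}. The additional ingredient here is Lemma~\ref{lem:rect}, which limits how well a nonnegative product function can reproduce a double zero.

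\section{Preliminaries and Problem Statement}
\label{sec:prelim}

We consider a discrete-time stochastic control system $\Sigma$ with state space $\cS=[0,1]^d$ and a finite action set $U$. Given $x(k)=x$ and $a(k)=a$, the next state has density $p_a(y|x)$. A policy selects $a(k)$ as a measurable function of the history. When a single action is under discussion we write $p$ for $p_a$. We put $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

\smallskip
\noindent\textbf{Running Example.}
For $d\ge2$ let
\begin{equation}\label{eq:example}
p^\star(y|x)=\frac{\Phi^\star(x,y)^2}{\int_{\cS}\Phi^\star(x,\zeta)^2\,d\zeta},
\qquad
\Phi^\star(x,y)=y_d-x_d-\sum_{i<d}\bigl(x_i-\tfrac12\bigr)\bigl(y_i-\tfrac12\bigr).
\end{equation}
The denominator is at least $1/12$, so $p^\star$ is analytic. It is a quadratic polynomial in $y$, and hence a signed sum of at most $\binom{d+2}{2}$ products $f(x)g(y)$.

\subsection{Finite Markov Abstractions}

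\begin{definition}[\textbf{Abstraction}]\label{def:abs}
An \emph{abstraction of size $N$} of a transition density $p$ consists of a set $Q$ with at most $N$ elements, measurable functions $\phi_q\ge0$ on $\cS$ with $\sum_{q\in Q}\phi_q=1$, and probability densities $\nu_q$ on $\cS$. Its transition density and its \emph{error} are
\[
\bar p(y|x)=\sum_{q\in Q}\phi_q(x)\nu_q(y),
\qquad
\tfrac12\|\bar p-p\|_1=\tfrac12\iint_{\cS^2}|\bar p(y|x)-p(y|x)|\,dy\,dx .
\]
The infimum of the error over abstractions of size $N$ is denoted by $e_N(p)$.
\end{definition}

The state $x$ is mapped to $q$ with probability $\phi_q(x)$, and the next state is drawn from $\nu_q$. The usual partition-based abstraction is the case where $\phi_q$ is the indicator of a cell and $\nu_q=p(\cdot|x_q)$ for a representative point $x_q$.

Abstractions $(\phi_{q,a},\nu_{q,a})$ of all the $p_a$ define a system $\bar\Sigma$ with densities $\bar p_a$. It is represented by an MDP with the finite state set $Q\times U$. A decision in this MDP is a rule $\mu:\cS\to U$, under which $(q,a)$ moves to $(q',a')$ with probability $\int\nu_{q,a}(y)\one\{\mu(y)=a'\}\phi_{q',a'}(y)\,dy$. The label of $y$ is emitted along the transition. Under a Markov policy this is a finite Markov chain.

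For the reach-avoid formula $\neg r_O\,\mathcal U^{\le T}r_D$, value iteration on $\bar\Sigma$ starts from $V_0=\one_{r_D}$ and reads
\begin{equation}\label{eq:vi}
v_k(q,a)=\int_{\cS}V_k\,\nu_{q,a},
\qquad
V_{k+1}=\one_{r_D}+\one_{\cS\setminus(r_D\cup r_O)}\max_{a\in U}\sum_{q\in Q}v_k(q,a)\,\phi_{q,a}.
\end{equation}
Each step stores $N|U|$ numbers, and the maximizing actions form an optimal policy of $\bar\Sigma$.

\subsection{Problem Formulation}

The error in Definition~\ref{def:abs} is the appropriate one when the specification is not fixed in advance. For bounded densities it controls all bounded-horizon specifications (Lemma~\ref{lem:close}). Conversely, for a uniform initial state it equals the supremum of the discrepancy over one-step formulas $\bigvee_j(r_j\wedge\mathcal X r_j')$, where $\mathcal X$ is the next operator. This holds because finite unions of product sets approximate every measurable subset of $\cS^2$.

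Partitions cannot exceed order one, even for analytic densities. To see this, take $p(y|x)=1+\frac1d\sum_ix_i\cos2\pi y_i$. Testing against $\cos 2\pi y_i$ gives $\|p(\cdot|x)-\nu_q\|_1\ge\frac1{2d}\|x-c_q\|_\infty$, where $c_{q,i}=2d\int\nu_q\cos2\pi y_i\,dy$. The average distance from $x$ to the nearest of $N$ points is at least a constant times $N^{-1/d}$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Main Problem.} Determine how fast $e_N(p)$ decreases when $p$ is smooth but not bounded away from zero. Construct abstractions of that accuracy, both from the model and from sampled transitions.}}
\end{center}

\section{Main Results}
\label{sec:main}

We first collect the assumptions and tools. We then construct the third-order abstraction and prove its optimality. The last subsection treats densities with more than three derivatives.

\subsection{Preparation of the Main Results}

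The notation $A\lesssim A'$ means $A\le CA'$, and $A\asymp A'$ means that both $A\lesssim A'$ and $A'\lesssim A$ hold. Constants never depend on $N$, the sample size or a mesh width. The constants $C_d,c_d>0$ depend only on $d$.

\begin{assumption}\label{ass}
There is a constant $B$ such that, for every action and all $i,j\in\{1,\dots,d\}$:
{\normalfont(a)} $p(y|\cdot)\in C^3(\cS)$ for each $y$, with $|\partial_{x_i}^2p|\le B$ and $|\partial_{x_j}\partial_{x_i}^2p|\le B$;
{\normalfont(b)} $p\le B$;
{\normalfont(c)} $p(\cdot|x)\in C^2(\cS)$ for each $x$, with $|\partial_{y_j}^2p|\le B$.
\end{assumption}

All these bounds are among those of \cite[Assumption 1]{ZS26}. Parts (b) and (c) are used only in Section~\ref{sec:data}. The lower bounds rely on two classical theorems.

\begin{theorem}[\textbf{Warren} \cite{War68}]\label{thm:warren}
Let $M\ge k$. Any $M$ real polynomials of degree at most $r$ in $k$ variables take at most $(4erM/k)^k$ sign patterns in $\{-1,1\}^M$.
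\end{theorem}

\begin{theorem}[\textbf{H\"ormander} \cite{Hor73}; see also {\cite[Ch.~IX]{Ste93}}]\label{thm:horm}
Let $A\in C_c^\infty(\R^k\times\R^k)$, and let $\Psi$ be real and smooth with nonsingular mixed Hessian $\nabla^2_{XY}\Psi$ on the support of $A$. Then the operator with kernel $e^{i\lambda\Psi(X,Y)}A(X,Y)$ has norm $O(\lambda^{-k/2})$ on $L^2(\R^k)$ for $\lambda\ge1$. The constant is uniform over a compact smooth family of such phases.
\end{theorem}

Let $h>0$ be such that $1/h$ is an even integer, and let $G_h=\{k\in\mathbb Z^d:hk\in\cS\}$. Subtracting $h^2$ times a second derivative can push a nonnegative function below zero by order $h^2$. The next lemma shows that the average deficit is only of order $h^3$.

\begin{lemma}\label{lem:clip}
Let $g\in C^3(\cS)$ be nonnegative, with $|\partial_i^2g|\le B$ and $|\partial_i^3g|\le B$ for all $i$. For any numbers $\lambda_{k,i}\in[0,1]$,
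\[
h^d\sum_{k\in G_h}\Bigl(g(hk)-h^2\sum_{i=1}^d\lambda_{k,i}\,\partial_i^2g(hk)\Bigr)_-\le C_dBh^3 .
\]
\end{lemma}

\begin{proof}
Put $\rho=\sqrt d\,h$. Splitting $g$ into $d$ equal parts bounds each summand by $\frac1d\sum_i(\rho^2\partial_i^2g-g)_+$ at the point $hk$. Fix $i$ and restrict $g$ to a grid line in direction $i$. Call a node $s$ on this line \emph{low} if $g(s)<\rho^2g''(s)$. Only low nodes contribute, and each contributes at most $\rho^2g''(s)$.

We claim that two low nodes $s,s'$ at distance $D\ge5\rho$ satisfy
\begin{equation}\label{eq:low}
g''(s)\le2BD .
\end{equation}
Otherwise $A=g''(s)>2BD$, so $A/2\le g''\le3A/2$ between the two nodes. At their midpoint,
\[
g\Bigl(\frac{s+s'}2\Bigr)\le\frac{g(s)+g(s')}2-\frac{D^2}{8}\cdot\frac A2
\le\rho^2A\Bigl(\frac54-\frac{25}{16}\Bigr)<0,
\]
which is impossible.

Divide the nodes of the line into $\lceil5\sqrt d\,\rceil$ residue classes, each with spacing at least $5\rho$. Within a class, apply \eqref{eq:low} to consecutive low nodes, and use $g''\le B$ at the last one. The distances add up to at most $1$, so the values of $g''$ at the low nodes of the class add up to at most $3B$. Each line therefore contributes at most $C_dBh^2$. There are $(1+1/h)^{d-1}$ lines in each direction.
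\end{proof}

\subsection{A Third-Order Abstraction and Its Optimality}

The abstract states are the nodes $k\in G_h$. In one dimension, write $x=2h(j+\theta)$ with $j$ an integer and $\theta\in[0,1]$, and set
\begin{equation}\label{eq:phi}
\phi_{2j}(x)=(1-\theta)^2,\qquad\phi_{2j+1}(x)=2\theta(1-\theta),\qquad\phi_{2j+2}(x)=\theta^2 .
\end{equation}
All other $\phi_k(x)$ are zero. In $d$ dimensions let $\phi_k(x)=\prod_i\phi_{k_i}(x_i)$. This abstraction map does not depend on the system.

For an array $c=(c_k)_{k\in G_h}$, let $(\delta_i^2c)_k=c_{k+e_i}-2c_k+c_{k-e_i}$. Given functions $\tilde p_k\in L^1(\cS)$ that approximate $p(\cdot|hk)$, define
\begin{equation}\label{eq:nu}
\tilde b_k=\Bigl(\prod_{i:\,k_i\text{ odd}}\bigl(1-\tfrac12\delta_i^2\bigr)\,\tilde p\Bigr)_k,
\qquad
\nu_k=\frac{(\tilde b_k)_+}{\int(\tilde b_k)_+}.
\end{equation}
If the denominator vanishes, let $\nu_k$ be uniform. Only nodes of $G_h$ enter \eqref{eq:nu}, since an odd index is never on the boundary.

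\begin{theorem}[\textbf{Third-Order Abstraction}]\label{thm:third}
Under Assumption~\ref{ass}{\normalfont(a)}, the abstraction \eqref{eq:phi}--\eqref{eq:nu} has $(1+1/h)^d$ states and satisfies
\[
\|\bar p-p\|_1\le C_d\,(Bh^3+Z),\qquad Z=h^d\sum_{k\in G_h}\|\tilde p_k-p(\cdot|hk)\|_1 .
\]
In particular, $e_N(p)\le C_dBN^{-3/d}$ for all $N\ge3^d$.
\end{theorem}

\begin{proof}
Let $b_k$ be given by the first formula in \eqref{eq:nu} with the exact values $p(\cdot|hk)$. The weights in that formula add up to one, so $\int b_k\,dy=1$. Fix $y$ and write $g=p(y|\cdot)$.

In one dimension, $\sum_kb_k\phi_k$ is quadratic on each cell $[2jh,(2j+2)h]$. Evaluating at $\theta=0,\frac12,1$ shows that it interpolates $g$ at the three nodes of the cell. In $d$ dimensions, therefore, $\sum_kb_k\phi_k=I_1\cdots I_dg$, where $I_i$ is this interpolation in the variable $x_i$. Each $I_i$ has norm $5/4$ in the supremum norm, and $|g-I_ig|\le Bh^3$. Telescoping gives
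\begin{equation}\label{eq:interp}
\Bigl|\sum_kb_k\phi_k-g\Bigr|\le C_dBh^3 .
\end{equation}

The difference $\delta_i^2g$ is a local average of $h^2\partial_i^2g$, which is $Bh^2$-Lipschitz in each variable. Hence $\delta_i^2g=h^2\partial_i^2g+O(Bh^3)$, and any product of two or more of the operators $\delta_i^2$ maps $g$ to $O(Bh^3)$. It follows that
\begin{equation}\label{eq:bk}
b_k=g(hk)-\frac{h^2}2\sum_{i:\,k_i\text{ odd}}\partial_i^2g(hk)+O(Bh^3).
\end{equation}
Applying Lemma~\ref{lem:clip} and integrating over $y$, we get $h^d\sum_k\|(b_k)_-\|_1\le C_dBh^3$.

Normalizing $(\tilde b_k)_+$ changes it in $L^1$ by $|1-\int(\tilde b_k)_+|\le\|(\tilde b_k)_+-b_k\|_1$. Thus
\[
\|\nu_k-b_k\|_1\le2\|(\tilde b_k)_+-b_k\|_1\le2\|\tilde b_k-b_k\|_1+2\|(b_k)_-\|_1 .
\]
We also have $\int\phi_k\le(4h/3)^d$ and $h^d\sum_k\|\tilde b_k-b_k\|_1\le C_dZ$. Summing over $k$ and adding \eqref{eq:interp} proves the bound. For the last statement, use the exact values and the smallest $h$ with $(1+1/h)^d\le N$.
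\end{proof}

The matching lower bound uses the sign-pattern count of Alon, Frankl and R\"odl \cite{AFR85}.

\begin{theorem}[\textbf{Optimality}]\label{thm:optimal}
For all $d,N\ge1$ there is a smooth transition density $p$, whose partial derivatives in $(x,y)$ of orders $0$ to $3$ are bounded by $2$, such that $e_N(p)\ge c_dN^{-3/d}$.
\end{theorem}

\begin{proof}
Divide $\cS$ into $M$ cubes of side $h=M^{-1/d}$, where $100N\le M\le100\cdot2^dN$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$, and let $\varphi_1,\dots,\varphi_M$ be its copies rescaled to these cubes. For $\sigma\in\{-1,1\}^{M\times M}$ put
\[
p_\sigma(y|x)=1+ch^3\sum_{i,j}\sigma_{ij}\varphi_i(x)\varphi_j(y).
\]
For a small $c=c(d)>0$, each $p_\sigma$ is a transition density with the stated bounds. Given an abstraction $\bar p$ of size $N$, the matrix
\[
A_{ij}=\frac{\iint\bar p(y|x)\varphi_i(x)\varphi_j(y)\,dx\,dy}{ch^3\|\varphi_i\|_2^2\|\varphi_j\|_2^2}
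\]
has rank at most $N$, and $\sum_{i,j}|A_{ij}-\sigma_{ij}|\le C_dh^{-3}M^2\|\bar p-p_\sigma\|_1$.

Suppose that for every $\sigma$ this sum can be made smaller than $M^2/10$. After a small perturbation of its factors, $A$ has no zero entries, and its signs differ from $\sigma$ in fewer than $M^2/10$ places. The entries of $A$ are quadratic polynomials in $2MN$ variables. By Theorem~\ref{thm:warren}, they take at most $(4eM/N)^{2MN}\le2^{0.21M^2}$ sign patterns. A Hamming ball of radius $M^2/10$ has at most $2^{0.47M^2}$ points. These balls cannot cover all $2^{M^2}$ matrices $\sigma$. Hence $e_N(p_\sigma)\ge c_dh^3$ for some $\sigma$.
\end{proof}

\subsection{The Order Barrier}

Theorem~\ref{thm:optimal} uses only the rank of $\bar p$, and its densities have large fourth derivatives. We now show that nonnegativity alone imposes almost the same limit.

\begin{definition}[\textbf{Curved Zero}]\label{def:curved}
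A density $p$ has a \emph{curved zero} at an interior point $(x^0,y^0)$ of $\cS^2$ if $p\asymp\Phi^2$ near that point, where $\Phi$ is a smooth real function with
\[
\Phi(x^0,y^0)=0,\qquad
J(\Phi):=\det\begin{pmatrix}\Phi&\nabla_y\Phi^{\mathsf T}\\ \nabla_x\Phi&\nabla^2_{xy}\Phi\end{pmatrix}\ne0\quad\text{at }(x^0,y^0).
\]
\end{definition}

The determinant $J$ is the rotational curvature of Phong and Stein \cite[Ch.~XI]{Ste93}. For the running example \eqref{eq:example}, $\Phi^\star=0$ and $|J(\Phi^\star)|=1$ at the center of $\cS^2$, so $p^\star$ has a curved zero. The condition also holds for additive noise when the drift has an invertible Jacobian and the noise density vanishes quadratically along a hypersurface of nonzero Gaussian curvature.

\begin{theorem}[\textbf{Order Barrier}]\label{thm:barrier}
Let $d\ge2$ and $\kappa_d=\max\{d-3,\frac{d-1}2\}$. If $p$ has a curved zero, then there are $c,C>0$ such that
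\[
e_N(p)\ge c\,N^{-3/\kappa_d}(\log N)^{-C}\qquad\text{for all }N\ge2 .
\]
\end{theorem}

The proof needs two lemmas. Until its end, constants may depend on $p$ and $\Phi$, and $m=d-1$. At the curved zero, $J(\Phi)\ne0$ forces $\nabla_x\Phi\ne0$ and $\nabla_y\Phi\ne0$. We can therefore choose $s_0>0$, and then closed cubes $D_X,D_Y$ centered at $x^0,y^0$, so that the following hold on a neighborhood of $D_X\times D_Y$:
\begin{itemize}
\item $p\asymp\Phi^2$, $|\Phi|\le s_0/2$, and $J(\Phi-s)\ne0$ for all $|s|\le s_0$;
\item one partial derivative of $\Phi$ in $x$, and one in $y$, is bounded away from zero.
\end{itemize}
By the second property, the image of a bounded density under $\Phi(\cdot,y)$ or $\Phi(x,\cdot)$ is again a bounded density.

For a function $\chi$ on $\R$, write $\chi_w=w^{-1}\chi(\cdot/w)$. Fix an even real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The first lemma is the standard smoothing estimate for Radon transforms, derived as in \cite[Ch.~XI]{Ste93}.

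\begin{lemma}\label{lem:radon}
Let $f$ be bounded on $D_X$, and let $u_\zeta$ be the density of the image of $f(x)\,dx$ under $x\mapsto\Phi(x,\zeta)$. For $0<w\le1$ and any interval $I\subseteq[-s_0,s_0]$,
\[
\int_{D_Y}\int_I|u_\zeta-u_\zeta*\psi_w|^2\,ds\,d\zeta\lesssim|I|\,w^m\|f\|_2^2 .
\]
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
The function $\chi=\psi_{1/2}-\psi$ has Fourier support in $1\le|\theta|\le4$. Choose $\varrho\in C_c^\infty((1,2))$ with integral one. Fourier inversion and the substitution $\theta=x_0y_0$ give
\[
\chi_v(\Phi-s)=v^{-1}\iint e^{2\pi i\,x_0y_0(\Phi-s)/v}\,\hat\chi(x_0y_0)\,x_0\varrho(x_0)\,dx_0\,dy_0 .
\]
In the variables $(x_0,x)$ and $(y_0,y)$, the phase $x_0y_0(\Phi-s)$ has mixed Hessian determinant $(x_0y_0)^dJ(\Phi-s)\ne0$. Insert a smooth cutoff equal to one on $D_X\times D_Y$, apply Theorem~\ref{thm:horm} with $k=d+1$, and integrate over the bounded range of $y_0$. This yields
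\[
\|(u_\zeta*\chi_v)(s)\|_{L^2(d\zeta)}\lesssim v^{-1}v^{(d+1)/2}\|f\|_2=v^{m/2}\|f\|_2,
\]
uniformly in $|s|\le s_0$ and $v\le1$. Finally, $u_\zeta-u_\zeta*\psi_w=\sum_{j\ge0}u_\zeta*\chi_{2^{-j}w}$ in $L^2(\R)$. The bounds on the terms form a convergent geometric series because $m\ge1$.
\end{proof}

For a large integer $L$, define three scales and a weight by
\[
t=2^{-L},\qquad z=Lt,\qquad w=L^2t,\qquad\omega(s)=(1+|s|)^{-4}.
\]
We will use that $\omega*\omega\lesssim\omega$ and that a bounded shift changes $\omega$ by a bounded factor. The \emph{shell} is the set of pairs in $D_X\times D_Y$ with $|\Phi-z|\le t$. The next lemma bounds the mass that a product function can place on the shell.

\begin{lemma}\label{lem:rect}
There is a constant $c_1$ such that the following holds for all large $L$. For all bounded $f\ge0$ on $D_X$ and $g\ge0$ on $D_Y$, the function $R(x,y)=f(x)g(y)$ satisfies
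\begin{equation}\label{eq:rect}
\iint_{|\Phi-z|\le t}R\;\lesssim\;L\iint_{|\Phi|\le c_1t}R\;+\;L^{-5}\iint R\,\omega(\Phi/w)\;+\;L^{2d+12}\,t^{(d+1)/2}\|f\|_2\|g\|_2 .
\end{equation}
The implied constant does not depend on $f$, $g$ or $L$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|f\|_2=\|g\|_2=1$. Mass always refers to the measure $R\,dx\,dy$.

For $0\le\ell\le L$, put $r=2^{-\ell}$ and $r'=t/r$. A \emph{block of level $\ell$} is a product $C\times C'$ of dyadic subcubes of $D_X$ and $D_Y$ with relative side lengths $r$ and $r'$. Since $rr'=t$, any two points $(x,y)$ and $(\xi,\zeta)$ of a block satisfy
\begin{equation}\label{eq:add}
|\Phi(x,y)-\Phi(x,\zeta)-\Phi(\xi,y)+\Phi(\xi,\zeta)|\le c_0t .
\end{equation}
On a block, the distribution of $\Phi$ is thus close to a convolution. For each pair we will select a level at which the two factors of this convolution are balanced.

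If $C\times C'$ is the block of level $\ell$ containing $(x,y)$, define
\[
\alpha_\ell=\int_Cf(x^*)\,\omega_w(\Phi(x^*,y))\,dx^*,\qquad
\beta_\ell=\int_{C'}g(y^*)\,\omega_w(\Phi(x,y^*))\,dy^*,\qquad
\lambda_\ell=(r/r')^{m/2}.
\]
Both $\alpha_\ell$ and $\beta_\ell$ are positive outside a set of mass zero. Because $\omega(\Phi/w)\gtrsim1$ on the shell,
\begin{equation}\label{eq:slice}
\int_Cf(x^*)\one\{(x^*,y)\in\text{shell}\}\,dx^*\lesssim w\alpha_\ell,\qquad
\int_{C'}g(y^*)\one\{(x,y^*)\in\text{shell}\}\,dy^*\lesssim w\beta_\ell .
\end{equation}

\emph{Step 1: the extreme levels.}
At level $L$ we have $C'=D_Y$, so $\beta_L$ depends only on $x$. Moreover $\alpha_L\le w^{-1}\int_Cf$ and $\lambda_L=t^{m/2}$. The inequality $\alpha_L\ge\lambda_L\beta_L$ therefore implies $w\beta_L\le t^{-m/2}\int_Cf$. Integrate first over $y$ using \eqref{eq:slice}, and then apply the Cauchy--Schwarz inequality. The shell pairs with $\alpha_L\ge\lambda_L\beta_L$ have mass
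\[
\lesssim t^{-m/2}\sum_C\Bigl(\int_Cf\Bigr)^2\lesssim t^{d-m/2}=t^{(d+1)/2}.
\]
By symmetry, the same bound holds for the shell pairs with $\alpha_0\le\lambda_0\beta_0$.

\emph{Step 2: large jumps.}
Put $\Gamma=L^6$. The condition $\alpha_{\ell+1}<\alpha_\ell/\Gamma$ depends only on $y$ and on the cube of level $\ell+1$ containing $x$. Every cube has $2^d$ children. By \eqref{eq:slice}, the shell pairs satisfying this condition have mass $\lesssim\Gamma^{-1}\iint R\,\omega(\Phi/w)$. The same is true for the condition $\beta_\ell<\beta_{\ell+1}/\Gamma$. Summed over $\ell$, these masses are covered by the second term of \eqref{eq:rect}.

For every remaining shell pair, the ratio $\alpha_\ell/(\lambda_\ell\beta_\ell)$ is above $1$ at $\ell=0$ and below $1$ at $\ell=L$. From one level to the next it falls by a factor of at most $\Gamma^2$. The pair is therefore \emph{balanced} at some level $\ell$, meaning that
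\begin{equation}\label{eq:bal}
1\le\frac{\alpha_\ell}{\lambda_\ell\beta_\ell}\le\Gamma^2 .
\end{equation}

\emph{Step 3: the balanced pairs of one block.}
Fix a block $C\times C'$ of level $\ell$ and a point $(\xi,\zeta)$ in it. Let $u$ be the image density of $f\one_C$ under $\Phi(\cdot,\zeta)$, and let $v$ be that of $g\one_{C'}$ under $\Phi(\xi,\cdot)$. Put $\bar u=u*\omega_w$ and $u^\sharp=u-u*\psi_w$, and define $\bar v$ and $v^\sharp$ likewise.

Let $(x,y)$ be a shell pair in the block that satisfies \eqref{eq:bal}, and write $s=\Phi(x,\zeta)$ and $s'=\Phi(\xi,y)$. By \eqref{eq:add},
\begin{equation}\label{eq:strip}
|s+s'-\Phi(\xi,\zeta)-z|\le(c_0+1)t .
\end{equation}
Since $\Phi$ is Lipschitz, $s\in I$ and $s'\in I'$ for intervals $I,I'\subseteq[-s_0/2,s_0/2]$ that depend only on $\ell$ and $L$, with $|I|\lesssim Lr'$ and $|I'|\lesssim Lr$. For $x^*\in C$, \eqref{eq:add} gives $\Phi(x^*,y)=\Phi(x^*,\zeta)-s+O(w)$. Hence $\alpha_\ell\asymp\bar u(s)$, and similarly $\beta_\ell\asymp\bar v(s')$. Consequently
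\begin{equation}\label{eq:bal2}
\lambda_\ell\lesssim\bar u(s)/\bar v(s')\lesssim\Gamma^2\lambda_\ell .
\end{equation}
Let $E$ be the set of $(s,s')\in I\times I'$ satisfying \eqref{eq:strip} and \eqref{eq:bal2}. The pairs under consideration have mass at most $\iint_Eu(s)v(s')\,ds\,ds'$.

Let $\sD u(s)=u(s)-2u(s-z)+u(s-2z)$. Since $u\ge0$, we have $u(s)-2u(s-z)\le\sD u(s)$, and likewise for $v$. Nonnegative numbers satisfy
\[
A_1A_2\le2A_1'A_2+2A_1A_2'+(A_1-2A_1')_+(A_2-2A_2')_+ .
\]
Therefore
\begin{equation}\label{eq:pos}
u(s)v(s')\le2u(s-z)v(s')+2u(s)v(s'-z)+|\sD u(s)|\,|\sD v(s')| .
\end{equation}
Put $c_1=2c_0+1$. By \eqref{eq:add}, the integral of the first two terms over the strip \eqref{eq:strip} is at most four times the mass of $\{|\Phi|\le c_1t\}$ in the block.

For the last term of \eqref{eq:pos}, note that $|\sD\psi_w|\lesssim(z/w)^2\omega_w$. Hence $|\sD u|\lesssim L^{-2}\bar u+|\sD u^\sharp|$, and likewise for $v$. Expand the product and use
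\[
L^{-2}\bar u\,|\sD v^\sharp|\le L^{-4}\bar u\bar v+\frac{\bar u}{\bar v}|\sD v^\sharp|^2,\qquad
|\sD u^\sharp||\sD v^\sharp|\le\lambda_\ell^{-1}|\sD u^\sharp|^2+\lambda_\ell|\sD v^\sharp|^2,
\]
together with the first inequality with $u$ and $v$ exchanged. By \eqref{eq:bal2}, on $E$ we obtain
\[
|\sD u(s)||\sD v(s')|\lesssim L^{-4}\bar u(s)\bar v(s')+\Gamma^2\bigl(\lambda_\ell^{-1}|\sD u^\sharp(s)|^2+\lambda_\ell|\sD v^\sharp(s')|^2\bigr).
\]
Now $\bar u*\bar v\lesssim u*v*\omega_w$. By \eqref{eq:add}, the integral of $\bar u(s)\bar v(s')$ over the strip is therefore $\lesssim(t/w)\iint_{C\times C'}R\,\omega(\Phi/w)$. Altogether, the shell pairs of the block that satisfy \eqref{eq:bal} have mass at most a constant times
\begin{equation}\label{eq:block}
\iint_{C\times C'}R\,\bigl[\one\{|\Phi|\le c_1t\}+L^{-6}\omega(\Phi/w)\bigr]
+\Gamma^2t\Bigl(\lambda_\ell^{-1}\int_I|\sD u^\sharp|^2+\lambda_\ell\int_{I'}|\sD v^\sharp|^2\Bigr).
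\end{equation}

\emph{Step 4: summation.}
Average \eqref{eq:block} over $(\xi,\zeta)\in C\times C'$ and sum over the blocks of level $\ell$. The density $u$ depends only on $C$ and $\zeta$. For large $L$, the intervals $I$, $I-z$ and $I-2z$ lie in $[-s_0,s_0]$. Lemma~\ref{lem:radon}, applied to each $f\one_C$, gives
\[
\sum_{C,C'}\frac1{|C'|}\int_{C'}\int_I|\sD u^\sharp|^2\,ds\,d\zeta
\lesssim(r')^{-d}\cdot Lr'\cdot w^m\sum_C\|f\one_C\|_2^2=L\,(w/r')^m .
\]
After multiplication by $\lambda_\ell^{-1}$ this equals $Lw^m(rr')^{-m/2}=L^{2m+1}t^{m/2}$. The term with $v^\sharp$ has the same bound. Summing over the $L+1$ levels and adding Steps 1 and 2 proves \eqref{eq:rect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $L$ be large, and suppose that an abstraction of size $N$ satisfies $\|\bar p-p\|_1\le t^3$. We will show that
\begin{equation}\label{eq:goal}
N\gtrsim t^{-\kappa_d}L^{-C}.
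\end{equation}
We may assume $N\le t^{-d}$. All functions below are restricted to $D_X\times D_Y$.

First we cut the terms of $\bar p$ down to the height of $p$ on the shell. Choose $H\asymp z^2$ with $p\le H$ on the shell. For $q\in Q$ and $0\le j<(d+3)L$, let
\[
R_{qj}(x,y)=\phi_q(x)\one\{2^{-j-1}<\phi_q(x)\le2^{-j}\}\cdot\min\{\nu_q(y),2^{j+1}H\},
\qquad F=\sum_{q,j}R_{qj}.
\]
Each $R_{qj}$ is a product function bounded by $2H$, and $F\le\bar p$.

Let $F_0=\sum_q\phi_q\one\{\phi_q>t^{d+3}\}\nu_q$. Then $\|F_0-p\|_1\le Nt^{d+3}+t^3\le2t^3$. Wherever $\phi_q>t^{d+3}$, we have $\sum_jR_{qj}\ge\min\{\phi_q\nu_q,H\}$. It follows that $F\ge\min\{F_0,H\}$, and so $F\ge p-|F_0-p|$ on the shell.

The image of Lebesgue measure under $\Phi$ has a density that is bounded above, and bounded below near $0$. Since $p\asymp\Phi^2$ and $\int s^2\omega(s)\,ds<\infty$, for large $L$ we get
\[
\iint_{|\Phi-z|\le t}F\gtrsim L^2t^3,\qquad
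\iint_{|\Phi|\le c_1t}F\lesssim t^3,\qquad
\iint F\,\omega(\Phi/w)\lesssim w^3=L^6t^3 .
\]
Sum \eqref{eq:rect} over all $R_{qj}$. The first two terms on the right contribute $O(Lt^3)$, which is absorbed by the left side. What remains is
\begin{equation}\label{eq:sum}
t^3\lesssim L^{2d+10}\,t^{(d+1)/2}\sum_{q,j}\|R_{qj}\|_2 .
\end{equation}

There are $O(LN)$ terms, each bounded by $2H\asymp L^2t^2$. Hence the sum in \eqref{eq:sum} is $\lesssim L^3Nt^2$, which gives $N\gtrsim t^{-(d-1)/2}L^{-C}$. We also have $\|R_{qj}\|_2^2\le2H\|R_{qj}\|_1$ and $\sum\|R_{qj}\|_1\le1$. By the Cauchy--Schwarz inequality the sum is $\lesssim(L^3Nt^2)^{1/2}$, which gives $N\gtrsim t^{-(d-3)}L^{-C}$. This proves \eqref{eq:goal}.

Given a large $N$, choose a dyadic $t\asymp N^{-1/\kappa_d}(\log N)^{-C'}$ with $C'>C/\kappa_d$. Then \eqref{eq:goal} fails, so $e_N(p)\ge t^3/2$. Since $e_N$ is nonincreasing, the remaining values of $N$ are covered by decreasing $c$.
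\end{proof}

For the running example, $\binom{d+2}2$ signed terms are exact. A Markov abstraction with error $\epsilon$ nevertheless needs at least $\epsilon^{-\kappa_d/3}$ states, up to logarithmic factors.

\begin{remark}
Theorem~\ref{thm:barrier} says nothing about the asymptotics of one fixed density that is bounded away from zero. However, $p^\star$ is the limit of the positive densities $(1-\gamma)p^\star+\gamma$ as $\gamma\to0$, and $e_N$ is continuous in $L^1$. The barrier therefore applies to any guarantee that depends only on derivative bounds, even if it is claimed only for positive densities.
\end{remark}

The small excess over order three that Theorem~\ref{thm:barrier} leaves open is partly attained. The next theorem is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:beyond}
Suppose that every derivative of $p(y|x)$ in $x$ is bounded on $\cS^2$. If $d=1$, then $e_N(p)=O(N^{-s})$ for every $s$. If $d\ge2$, then $e_N(p)=O(N^{-s/d})$ for every $s<3+\frac2{d-1}$.
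\end{theorem}

\begin{corollary}\label{cor:order}
Let $s_d$ be the supremum of all $s$ such that $e_N(p)=O(N^{-s/d})$ for every transition density $p\in C^\infty(\cS^2)$. Then $s_1=\infty$, and $3+\frac2{d-1}\le s_d\le3d/\kappa_d$ for $d\ge2$. In particular,
\[
3+\frac{2}{d-1}\le s_d\le3+\frac9{d-3}\qquad(d\ge5),
\]
and three is the largest order attainable for all smooth densities in all dimensions.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:beyond} with Theorem~\ref{thm:barrier} applied to $p^\star$.
\end{proof}

\section{Construction of the Abstraction Using Non-parametric Estimation}
\label{sec:data}

In this section, we convert the one-step error into guarantees on specifications and then build the abstraction from data.

\subsection{Closeness Guarantees for Verification and Synthesis}

The following is the usual coupling bound in total variation (cf.~\cite{TA13}), adapted to an averaged error.

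\begin{lemma}\label{lem:close}
Let Assumption~\ref{ass}{\normalfont(b)} hold, and let $x(0)$ have a density bounded by $B$. Put $\eta=\frac12\sum_a\|\bar p_a-p_a\|_1$. For every policy and every measurable property $\mathcal E$ of $(x(0),\dots,x(T))$,
\[
|P(\Sigma\models\mathcal E)-P(\bar\Sigma\models\mathcal E)|\le BT\eta .
\]
A policy that is optimal for $\bar\Sigma$ is therefore within $2BT\eta$ of optimal for $\Sigma$.
\end{lemma}

\begin{proof}
Start both systems at the same state, and couple each transition maximally as long as the paths agree. Let $\Delta(x)=\frac12\sum_a\|\bar p_a(\cdot|x)-p_a(\cdot|x)\|_1$. The paths first separate at step $k+1$ with probability at most $\mathbb E\,\Delta(x(k))$, where $x(k)$ is the state of $\Sigma$. This state has a density bounded by $B$, so the expectation is at most $B\eta$. Sum over $k<T$.
\end{proof}

For a deterministic initial state $x_0$, the same proof applies if the first transition of $\bar\Sigma$ uses $p_a(\cdot|x_0)$. This adds one abstract state per action. Lemma~\ref{lem:close} and Theorem~\ref{thm:third} give the following bound on the size.

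\begin{corollary}\label{cor:size}
Let Assumption~\ref{ass}{\normalfont(a),(b)} hold, let the initial density be bounded by $B$, and let $0<\epsilon\le1$. There is one abstraction with $O((T/\epsilon)^{d/3})$ states per action that has precision $\epsilon$ for all policies and all specifications of horizon $T$. The constant depends on $d$, $B$ and $|U|$.
\end{corollary}

\subsection{Non-parametric Verification and Synthesis Algorithm}

For each action, suppose that we have $n$ independent pairs $(X_i,Y_i)$, with $X_i$ uniform on $\cS$ and $Y_i\sim p_a(\cdot|X_i)$. This is the sampling model of \cite{ZS26}. The algorithm is as follows.
\begin{enumerate}
\item Choose $h\asymp n^{-2/(12+5d)}$ and $h'\asymp h^{3/2}$, with $1/(2h)$ and $1/h'$ integers. Partition $\cS^2$ into boxes with side $2h$ in $x$ and side $h'$ in $y$.
\item Let $K$ be the kernel of the orthogonal projection onto the functions that, on each box, are polynomials of degree at most two in each $x_i$ and at most one in each $y_j$. For each action, set $\tilde p_k(y)=\frac1n\sum_iK\bigl((hk,y),(X_i,Y_i)\bigr)$.
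\item Form the abstraction $\hat\Sigma$ by \eqref{eq:phi}--\eqref{eq:nu}.
\item Verify or synthesize on $\hat\Sigma$, for example by \eqref{eq:vi}.
\end{enumerate}

\begin{theorem}\label{thm:data}
Let Assumption~\ref{ass} hold, let the initial density be bounded by $B$, and let $\tau>0$. The abstraction $\hat\Sigma$ has $O(n^{2d/(12+5d)})$ states per action. With probability at least $1-|U|e^{-\tau}$,
\[
|P(\Sigma\models\mathcal E)-P(\hat\Sigma\models\mathcal E)|\le CT\Bigl(n^{-\frac{6}{12+5d}}+\sqrt{\tau/n}\Bigr)
\]
holds simultaneously for all $T$, all policies and all properties $\mathcal E$ of horizon $T$. The constant $C$ depends on $d$, $B$ and $|U|$.
\end{theorem}

\begin{proof}
Fix an action. Since $X_i$ is uniform, $p(y|x)$ is the joint density of $(X_i,Y_i)$. The projection is a product of one-dimensional projections, each bounded in the supremum norm by an absolute constant. Telescoping as in \eqref{eq:interp} bounds the bias of $\tilde p_k(y)$ by $O(h^3+h'^2)$, uniformly in $k$ and $y$. The kernel is $O((hh')^{-d})$ and is supported on a box of probability $O((hh')^d)$. The variance is therefore $O(n^{-1}(hh')^{-d})=O(h^6)$. Hence the quantity $Z$ of Theorem~\ref{thm:third} satisfies $\mathbb EZ\lesssim h^3$.

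Replacing one sample affects at most $2\cdot3^d$ of the functions $\tilde p_k$, each by $O(h^{-d}/n)$ in $L^1$. It thus changes $Z$ by $O(1/n)$. By the bounded differences inequality \cite{McD89}, $Z\lesssim h^3+\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$. Take a union bound over the actions, and apply Theorem~\ref{thm:third} and Lemma~\ref{lem:close}.
\end{proof}

\begin{remark}
The rate in \cite{ZS26} is the asymptotic $O(n^{-1/(3+d)})$, on a partition with $O(\epsilon^{-d})$ cells for precision $\epsilon$ at a fixed horizon. Theorem~\ref{thm:data} holds for finite $n$, has a faster rate, and uses $O(\epsilon^{-d/3})$ states. The construction does not estimate a Lipschitz constant. Turning the bound into a numerical certificate still requires a value for $B$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

We studied the size of specification-independent Markov abstractions under the averaged total variation error. With three bounded derivatives, $\Theta(\epsilon^{-d/3})$ states are sufficient for one-step error $\epsilon$, and necessary in the worst case. With infinitely many derivatives, the worst-case exponent remains at least $d/3-1$, because the transition probabilities must be nonnegative.

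The exact value of $s_d$ for $d\ge2$ remains open. Our bounds are for fixed dimension and count abstract states. They do not account for the cost of the integrals in \eqref{eq:vi}, and we have not evaluated the construction numerically.

\appendix
\section{Supplementary of Section~\ref{sec:main}}
\label{app}

A \emph{dictionary} is a finite family of bounded nonnegative functions, and its \emph{cone} is the set of their nonnegative combinations. The following lemma combines the folding argument of \cite{BTN01,Hru12} with the product construction of \cite{BFMP15}.

\begin{lemma}\label{lem:line}
Let $j\ge1$ and $0<\eta<1/2$. There is a dictionary on $[0,1]$ of size $O_j(\eta^{-1/j})$ such that every nonnegative $g\in C^{j+1}([0,1])$ is within uniform distance $O_j(\eta\|g\|_{C^{j+1}})$ of its cone.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ put $s^{(0)}=s$, $\tilde s^{(i)}=s^{(i)}-2^{-i-1}$ and $s^{(i+1)}=|\tilde s^{(i)}|$, so that $0\le s^{(i)}\le2^{-i}$. Define the same quantities for $c\in[0,1]$. Then
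\[
(s^{(i)}-c^{(i)})^2=(s^{(i+1)}-c^{(i+1)})^2+4\,\tilde s^{(i)}_+\tilde c^{(i)}_-+4\,\tilde s^{(i)}_-\tilde c^{(i)}_+ .
\]
Let $\mathcal D$ consist of $1$, $s$, $1-s$ and the functions $\tilde s^{(i)}_\pm$ for $i\le\log_2(1/\eta)$. By the identity, $(s-c)^2$ is within $\eta$ of the cone of $\mathcal D$ for every $c\in[0,1]$. The cone also contains every affine function that is nonnegative on $[0,1]$.

A convex quadratic that is nonnegative on $[0,1]$ is a nonnegative multiple of $(s-c)^2$ plus such an affine function, where $c$ is its minimizer on $[0,1]$. A nonzero polynomial $P\ge0$ on $[0,1]$ of degree at most $j$ is a constant times a product of at most $j$ nonnegative affine or convex quadratic factors. This is because its interior roots have even multiplicity and its nonreal roots come in pairs. Normalize the factors to have supremum one. By compactness, the constant is then $O_j(\|P\|_\infty)$. Hence $P$ is within $O_j(\eta\|P\|_\infty)$ of the cone of the $j$-fold products of members of $\mathcal D$.

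Finally, cut $[0,1]$ into intervals of length $\asymp\eta^{1/(j+1)}$. On each interval, the Taylor polynomial of $g$ of degree $j$ has error $O_j(\eta\|g\|_{C^{j+1}})$. It becomes nonnegative after adding a constant of that size. Rescale the product dictionary to each interval. The total size is $O_j(\eta^{-1/(j+1)}\log^j(1/\eta))=O_j(\eta^{-1/j})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
It suffices to find a dictionary $f_1,\dots,f_N$ on $\cS$ whose cone is within $L^1$ distance less than $\epsilon$ of $g=p(y|\cdot)$ for every $y$. Indeed, choose for each $y$ the first suitable vector in an enumeration of the nonnegative rational coefficient vectors. This gives measurable functions $g_i\ge0$ such that $F=\sum_if_i(x)g_i(y)$ satisfies $\|F-p\|_1\le\epsilon$. Discard null terms and rescale so that each $g_i$ is a probability density. Now divide the $f_i$ by $\sum_if_i(x)=\int F(x,y)\,dy$, using equal weights where this sum vanishes. This changes $F$ by at most $\epsilon$ in $L^1$, so $e_N(p)\le\epsilon$.

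For $d=1$, the claim now follows from Lemma~\ref{lem:line}. Let $d\ge2$. Write $x=(x',x_d)$, and let $\Delta'$ be the Laplacian in $x'$. We use two mesh widths $t\le h$, with $1/t$ and $1/(2h)$ integers, and cancel their second-order errors against each other as in Richardson extrapolation.

Let $\beta$ be the centered quadratic B-spline. It is nonnegative and supported on $[-\frac32,\frac32]$, and $\sum_{i\in\mathbb Z}\beta(s-i)(i-s)^r$ equals $1,0,\frac14$ for $r=0,1,2$. On $\Omega=[2t,1-2t]^{d-1}\times[0,1]$, Taylor's theorem gives
\begin{equation}\label{eq:fine}
F_1(x):=\sum_{i\in\mathbb Z^{d-1}}g(ti,x_d)\prod_{l<d}\beta(x_l/t-i_l)=g(x)+\frac{t^2}8\Delta'g(x)+O(t^3).
\end{equation}
Put $\vartheta=t^2/h^2\le1$. With $b_k$ as in the proof of Theorem~\ref{thm:third}, define
\[
F_2=\sum_{k\in G_h}\Bigl(b_k-\frac{(1-\vartheta)h^2}{8}\Delta'g(hk)\Bigr)_+\phi_k .
\]
By \eqref{eq:bk} and Lemma~\ref{lem:clip}, with $\lambda_{k,i}\le\frac12+\frac18$, taking positive parts changes this sum by $O(h^3)$ in $L^1$. Together with \eqref{eq:interp} and $\sum_k\Delta'g(hk)\phi_k=\Delta'g+O(h)$, this gives
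\[
\Bigl\|F_2-g+\frac{(1-\vartheta)h^2}8\Delta'g\Bigr\|_1\lesssim h^3 .
\]
In the convex combination $(1-\vartheta)F_1+\vartheta F_2$ the terms with $\Delta'g$ cancel. Its $L^1$ distance from $g$ on $\Omega$ is therefore $O(t^3+\vartheta h^3)=O(t^2h)$.

Outside $\Omega$, use multilinear interpolation in $x'$ of the functions $g(ti,\cdot)$. Its weights are nonnegative, and its error is $O(t^2)$ on a set of measure $O(t)$. Finally, replace every function $g(ti,\cdot)$, here and in \eqref{eq:fine}, by its approximation from Lemma~\ref{lem:line} with $\eta=t^3$ and $j>3$.

The total error is $O(t^2h)$, uniformly in $y$. The dictionary does not depend on $y$ and has size $O(t^{-(d-1)-3/j}+h^{-d})$. Take $h\asymp N^{-1/d}$ and $t\asymp N^{-1/(d-1+3/j)}$, so that $t\le h$ for large $N$. Then
\[
e_N(p)\lesssim N^{-\frac{2}{d-1+3/j}-\frac1d}.
\]
Since $j$ is arbitrary and $\frac{2}{d-1}+\frac1d=\frac1d\bigl(3+\frac2{d-1}\bigr)$, the theorem follows.
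\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AKLP10} A.~Abate, J.-P.~Katoen, J.~Lygeros and M.~Prandini. Approximate model checking of stochastic hybrid systems. \emph{European Journal of Control} 16, 2010.
\bibitem{AFR85} N.~Alon, P.~Frankl and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem{BPP16} A.~Barreto, D.~Precup and J.~Pineau. Practical kernel-based reinforcement learning. \emph{Journal of Machine Learning Research} 17, 2016.
\bibitem{BTN01} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26, 2001.
\bibitem{BFMP15} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko and K.~Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.
\bibitem{dBD74} C.~de Boor and J.~W.~Daniel. Splines with nonnegative B-spline coefficients. \emph{Mathematics of Computation} 28, 1974.
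\bibitem{CT89} C.-S.~Chow and J.~N.~Tsitsiklis. The complexity of dynamic programming. \emph{Journal of Complexity} 5, 1989.
\bibitem{Faw18} H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
\bibitem{GL26a} I.~Gracia and M.~Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
\bibitem{GL26b} I.~Gracia and M.~Lahijanian. Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254.
\bibitem{GSW19} L.~Guth, N.~Solomon and H.~Wang. Incidence estimates for well spaced tubes. \emph{Geometric and Functional Analysis} 29, 2019.
\bibitem{HHL20} H.~Hatami, K.~Hosseini and S.~Lovett. Sign rank vs discrepancy. \emph{Computational Complexity Conference}, 2020.
\bibitem{Hor73} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Arkiv f\"or Matematik} 11, 1973.
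\bibitem{Hru12} P.~Hrube\v{s}. On the nonnegative rank of distance matrices. \emph{Information Processing Letters} 112, 2012.
\bibitem{Kor60} P.~P.~Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{NMSA26} M.~Nazeri, F.~B.~Mathiesen, S.~Soudjani and A.~Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663.
\bibitem{survey} B.~Samari, A.~Abate, A.~Girard, M.~Zamani, A.~Nejati and A.~Lavaei. Data-driven formal methods for complex dynamical systems: a survey. arXiv:2607.27908.
\bibitem{SJJ94} S.~Singh, T.~Jaakkola and M.~I.~Jordan. Reinforcement learning with soft state aggregation. \emph{NIPS}, 1994.
\bibitem{SA12} S.~Soudjani and A.~Abate. Higher-order approximations for verification of stochastic hybrid systems. \emph{ATVA}, 2012.
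\bibitem{SA13} S.~Soudjani and A.~Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. \emph{SIAM Journal on Applied Dynamical Systems} 12, 2013.
\bibitem{Ste93} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{TH91} G.~Tauchen and R.~Hussey. Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models. \emph{Econometrica} 59, 1991.
\bibitem{TA13} I.~Tkachev and A.~Abate. Formula-free finite abstractions for linear temporal verification of stochastic hybrid systems. \emph{HSCC}, 2013.
\bibitem{War68} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 1968.
\bibitem{ZS26} Z.~Zhang and S.~Soudjani. Non-parametric formal synthesis of unknown stochastic systems: asymptotic convergence guarantees. arXiv:2609.06206.
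\end{thebibliography}

\end{document}
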